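# A direct proof of adaptive posterior contraction for Gaussian mixtures at analytic densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Scricciolo gives nearly parametric posterior rates, in every $L^p$-norm, for Pitman–Yor and normalized inverse-Gaussian mixtures of normals at analytic densities. We give an elementary proof for all Pitman–Yor priors, with fewer hypotheses and the same or smaller logarithmic factors. Markov's polynomial inequality produces a nonnegative mixing density, Poisson summation discretizes it, and one $L^2$-test serves all norms. One hypothesis that we omit is satisfied by no density, which also settles the original statement for both priors. Without that hypothesis, the normalized inverse-Gaussian assertion is false.

## 1 Introduction

Suppose that a density $f_0$ on the real line is estimated from an i.i.d. sample, using a Gaussian location mixture with random mixing distribution and random scale. When $f_0$ is analytic, one expects the posterior to contract at rate $n^{-1/2}$, up to logarithms, without any tuning of the prior.

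Ghosal and van der Vaart [6] obtained such a rate when $f_0$ is itself a normal mixture. Kruijer et al. [10] and Shen et al. [15] proved adaptation to finite smoothness by correcting the mixing density. Scricciolo [13, Theorem 4.2] treated analytic densities, all $L^p$-norms, and both Pitman–Yor and normalized inverse-Gaussian (N-IG) priors. Her argument builds a signed approximant, modifies it on exceptional sets, matches moments and estimates Kullback–Leibler neighbourhoods. It then invokes entropy bounds and the general theorems of [6] and [7]. Donnet et al. [3, Theorem 3] use the approximation scheme of the journal version [14] to obtain an $L^1$-rate for empirical Bayes Dirichlet mixtures. Our comparisons refer to the text of [13].

The smoothness hypothesis of [13] includes a summability clause, labelled $(a^+)$ below. We show in a few lines that no density satisfies it together with the other hypotheses. This proves the theorem as stated, but the statistical question is what holds once the clause is deleted, as it is in [3]. We answer this for both priors.

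* For every Pitman–Yor prior, all the stated rates remain valid.
* For the N-IG prior, they fail in every $L^p$-norm at the standard normal density.

The main simplification concerns positivity. Monotone tails and Markov's inequality bound the derivatives of a band-limited approximant by multiples of $f_0$ itself. Its exact Gaussian deconvolution is therefore nonnegative up to a negligible error, and the values of this deconvolution on a lattice serve as mixing weights. No exceptional sets, moment matching, Kullback–Leibler estimates, entropy bounds or empirical process inequalities are needed.

Several ingredients are borrowed. Frequency truncation and the use of stick-breaking for prior mass come from [13]. Lattice expansions in shifted Gaussians, with signed weights, appear in Naulet and Rousseau [12]. Testing through a kernel estimator follows Giné and Nickl [7]. The change of measure (3.1) is standard [1, 5, 9].

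Section 2 describes the model. Section 3 states a general contraction result, and Section 4 the theorems. Section 5 contains the prior estimate, and Section 6 the approximation lemma and the main proof. The Appendix contains the test, a refinement needed only for the Dirichlet process with $p>2$, and the counterexample, on which nothing else depends.

### 1.1 Notation

Throughout, $n$ is large and $\ell=\log n$. A sequence is *polylogarithmic* if it is bounded by a power of $\ell$. The letter $C$ denotes a positive constant that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, $\hat u(\xi)=\int e^{i\xi x}u(x)\,dx$, and $u^{\otimes n}(x)=\prod_iu(x_i)$.

## 2 Model description

Let $\Pi$ be the joint law of the following variables. The random probability $F$ and the scale $\sigma\sim G$ are independent. Given them, $\vartheta_1,\dots,\vartheta_n$ are i.i.d. from $F$, and $X_i=\vartheta_i+\sigma\zeta_i$ with independent standard normal $\zeta_i$. Thus $X_i$ has conditional density $f=f_{F,\sigma}=F*\phi_\sigma$, and $X=(X_1,\dots,X_n)$ has marginal density $m=\int f^{\otimes n}d\Pi$.

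Limits of posterior probabilities are in $P_0^n$-probability, where $P_0$ has density $f_0$. The posterior *has rate* $\varepsilon_n$ in $L^p$ if $\Pi(\|f-f_0\|_p\ge M\varepsilon_n\mid X)\to0$ for some constant $M$.

Let $\alpha$ be a finite measure and $\bar\alpha$ its normalization. For $0\le d<1$ and $c>-d$, the Pitman–Yor process $\mathrm{PY}(c,d,\bar\alpha)$ is
$$F=\sum_jW_j\delta_{Z_j},\qquad W_j=V_j\prod_{i<j}(1-V_i),$$
with independent $V_j\sim\mathrm{Beta}(1-d,c+jd)$ and $Z_j\sim\bar\alpha$. For $d=0$ it is the Dirichlet process. The N-IG process is recalled in Subsection 7.3. We always assume the following conditions, labelled as in [13].

* $(\mathrm A_0)$ $G$ has a continuous positive density on $(0,\infty)$. Near $0$ it lies between two functions of the form $C\sigma^{-s}\exp\{-C'\sigma^{-1}\log^t(1/\sigma)\}$, where $s,t\ge0$ are fixed.
* $(\mathrm A_3)$ $\alpha$ has a continuous positive density $\alpha'$, proportional to $e^{-b|\theta|^\delta}$ for large $|\theta|$, where $b>0$ and $0<\delta\le2$.

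The conditions on $f_0$ are as follows. Condition (a) of [13] is the conjunction of $(a)$ and $(a^+)$.

* $(a)$ $f_0$ is real-analytic and $\int e^{2(\rho_0|\xi|)^{r_0}}|\hat f_0(\xi)|^2d\xi<\infty$, for some $\rho_0>0$ and $r_0\ge1$.
* $(a^+)$ $\sum_{j\ge1}\mathrm E_0\big|f_0^{(j)}(X_1)/(C_{0j}f_0(X_1))\big|^{r_0/j}<\infty$, with $C_{0j}^{r_0/j}$ bounded away from $0$ and $\infty$.
* $(b)$ $f_0$ is positive and bounded. It is bounded away from zero on some compact interval, nondecreasing to its left and nonincreasing to its right.
* $(c)$ $f_0(x)\lesssim e^{-c_0|x|^\varpi}$ for large $|x|$, for some $c_0,\varpi>0$.

Put $r=r_0\wedge2$, $w=\varpi\wedge2$ and $\kappa=1/r+1/w\ge1$.

## 3 Posterior contraction rates for Gaussian mixtures

Call a sequence $\Lambda\to\infty$ *admissible* if $m(X)\ge e^{-\Lambda}f_0^{\otimes n}(X)$ with $P_0^n$-probability tending to one. Call a data event $A$ *typical* if $P_0^n(A)\to1$. For admissible $\Lambda$, typical $A$ and any event $E$,
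$$\Pi(E\cap A)\lesssim e^{-2\Lambda}\quad\Longrightarrow\quad\Pi(E\mid X)\to0.\tag{3.1}$$
Indeed, the integral of $\Pi(E\mid x)f_0^{\otimes n}(x)$ over $A\cap\{m\ge e^{-\Lambda}f_0^{\otimes n}\}$ is at most $e^\Lambda\Pi(E\cap A)$.

An admissible sequence and a lower bound on the scale are all that the next result needs. It is proved in Subsection 7.1.

**Proposition 3.1.** *Assume $(a)$ and $(c)$. Let $\Lambda$ be admissible and $\Pi(\sigma<s_n\mid X)\to0$, where $s_n\le1/\ell$ and both $\Lambda$ and $1/s_n$ are polylogarithmic. Put*
$$B=3\sqrt\ell/s_n,\qquad\varepsilon^2=(\Lambda+B\sqrt\ell)/n.$$
*Then the posterior has rates $\ell^{1/(2w)}\varepsilon$, $\varepsilon$ and $\sqrt B\,\varepsilon$ in $L^1$, $L^2$ and $L^\infty$, respectively.*

## 4 Posterior rates for the two classes of priors

Taking $d=0$ for the N-IG process, define
$$\psi=\tfrac12+\max\{t/2,\ \kappa(1+1_{\{d>0\}})\},$$
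$$\varepsilon_{n,1}=n^{-1/2}\ell^{\frac12+\max\{\frac12,\,2(1+1/\delta)\psi\}},\qquad\varepsilon_{n,p}=n^{-1/2}\ell^{(2-1/p)\psi}\quad(2\le p\le\infty).$$
For $1<p<2$, a range misprinted as $(0,1)$ in [13], put $\varepsilon_{n,p}=\varepsilon_{n,1}\vee\varepsilon_{n,2}$.

**Theorem 4.1** (Scricciolo). *Assume $(a)$, $(a^+)$, $(b)$ and $(c)$. If $F\sim\mathrm{PY}(c,d,\bar\alpha)$ or $F\sim\text{N-IG}(\alpha)$, the posterior has rate $\varepsilon_{n,p}$ in $L^p$ for every $p\in[1,\infty]$.*

In [13] it is further assumed that $t\ge1/2$ if $p\ge2$, and that $G$ has a polynomially bounded upper tail if $p=1$. We use neither assumption anywhere.

**Theorem 4.2.** *Assume only $(a)$, $(b)$ and $(c)$. If $F\sim\mathrm{PY}(c,d,\bar\alpha)$, with any $d\in[0,1)$ and $c>-d$, the posterior has rate $\varepsilon_{n,p}$ in $L^p$ for every $p\in[1,\infty]$. In $L^1$ it has the faster rate $n^{-1/2}\ell^{2\kappa+1/2}$.*

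**Theorem 4.3.** *Let $f_0=\phi$, which satisfies $(a)$, $(b)$ and $(c)$. If $F\sim\text{N-IG}(\alpha)$ with $\alpha'(\theta)=e^{-|\theta|}/2$, then*
$$\Pi\Big(\int_{-5}^5|f-f_0|\le n^{-0.49}\ \Big|\ X\Big)\to0.$$

The N-IG half of Theorem 4.1 is obtained here only from the inconsistency of its hypotheses. Theorem 4.3 shows that it becomes false, for every $p$, if $(a^+)$ is replaced by any condition that the normal density satisfies.

## 5 Prior estimates

Only lower bounds on the first few weights are required. Placing the largest weight last makes their cost linear in the number of atoms, whatever the discount.

**Lemma 5.1.** *Let $F\sim\mathrm{PY}(c,d,\bar\alpha)$, and let $H=\sum_{j=1}^Np_j\delta_{\theta_j}$ be a probability on $[-a,a]$. Suppose that $\sigma_n\to0$ and that $N$, $a\ge1$ and $1/\sigma_n$ are polylogarithmic. Then, on $[-a,a]^n$,*
$$m\ge\exp\Big\{-C\Big(\frac{\ell}{\sigma_n}+\sum_{j=1}^N(\ell+|\theta_j|^\delta)\Big)\Big\}\,f_{H,\sigma_n}^{\otimes n}.$$

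*Proof.* Order the atoms so that $p_N\ge1/N$, and put $v_j=p_j/\sum_{i\ge j}p_i$ and $\epsilon=n^{-2}$. Consider the event
$$0\le V_j-(1-\epsilon)v_j\le\epsilon/2,\quad|Z_j-\theta_j|\le\epsilon\quad(j\le N),\qquad0\le\sigma-\sigma_n\le\epsilon.$$
On it, $1-V_j\ge(1-\epsilon)(1-v_j)+\epsilon/2$. Hence $W_j\ge(1-\epsilon)^Np_j$ and $\prod_{j\le N}(1-V_j)\ge n^{-3}$.

The joint density of $V_1,\dots,V_N$ there is at least $C^{-N}\prod_j(1-V_j)^{c+Nd}\ge n^{-CN}$. So the constraints on the $V_j$ have probability at least $n^{-CN}$. By $(\mathrm A_3)$ and $(\mathrm A_0)$, those on $Z_j$ and $\sigma$ have probabilities at least $e^{-C(\ell+|\theta_j|^\delta)}$ and $e^{-C\ell/\sigma_n}$.

On this event, for $|x|\le a$,
$$|\log\phi_\sigma(x-Z_j)-\log\phi_{\sigma_n}(x-\theta_j)|\lesssim\epsilon a^2/\sigma_n^3\le1/n.$$
Thus $f\ge(1-C/n)f_{H,\sigma_n}$ on $[-a,a]$. Take the $n$-fold product and integrate over the event. ∎

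## 6 Approximation result and proofs of Theorems 4.1 and 4.2

Assume $(a)$ and $(c)$. By $(a)$ and the Cauchy–Schwarz inequality, $\hat f_0$ is integrable and there is $T\asymp\ell^{1/r}$ with $\int_{|\xi|>T}|\hat f_0|\le n^{-3}$. By $(c)$, there is $a\asymp\ell^{1/w}$ such that $f_0\le n^{-3}$ outside $[-a,a]$ and $P_0([-a,a]^c)\le n^{-3}$.

**Lemma 6.1.** *Assume $(a)$, $(b)$ and $(c)$. There are $\sigma_n\asymp1/(\ell T)$ and a probability $H$ on $\eta\mathbb Z\cap[-a,a]$, where $\eta=\sigma_n/\sqrt\ell$, such that $\|f_{H,\sigma_n}-f_0\|_1\lesssim an^{-3}$.*

*Proof.* Let $g(x)=(2\pi)^{-1}\int_{-T}^Te^{-i\xi x}\hat f_0(\xi)\,d\xi$. Then $\|g-f_0\|_\infty\le n^{-3}$ and $\|g^{(j)}\|_\infty\le CT^j$. With $k=\lceil3\ell\rceil$, we claim that
$$|g^{(j)}(x)|\le C(15kT)^j\,(f_0(x)+n^{-3})\qquad(x\in\mathbb R,\ j\ge0).\tag{6.1}$$

For $j\ge k$ this holds because $(15k)^j\ge n^3$. For $j<k$, note that by $(b)$ the point $x$ is an endpoint of an interval $I$ of length $k/(e^2T)$ on which $f_0\le Cf_0(x)$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. On $I$,
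$$|P-g|\le C(T|I|)^k/k!\le Ce^{-k},\qquad\text{so}\qquad|P|\le C(f_0(x)+n^{-3}).$$
Markov's inequality states that $\sup_I|Q'|\le2k^2|I|^{-1}\sup_I|Q|$ for polynomials $Q$ of degree at most $k$. Applying it $j$ times proves (6.1), since $2e^2<15$.

Now deconvolve $g$ exactly:
$$h(x)=\frac1{2\pi}\int_{-T}^Te^{-i\xi x+\sigma_n^2\xi^2/2}\hat f_0(\xi)\,d\xi=\sum_{j\ge0}\frac{(-\sigma_n^2/2)^j}{j!}\,g^{(2j)}(x).$$
By (6.1), $|h-g|\le C(e^{(15kT\sigma_n)^2/2}-1)(f_0+n^{-3})$. Taking $kT\sigma_n$ to be a small enough constant gives
$$-2n^{-3}\le h\le2f_0+2n^{-3}.\tag{6.2}$$

For $|\xi|\le T\le\pi/\eta$, Poisson summation and $\sigma_n^2/\eta^2=\ell$ give, uniformly in $x$,
$$\eta\sum_{\theta\in\eta\mathbb Z}e^{-i\xi\theta}\phi_{\sigma_n}(x-\theta)=\sum_{\xi'\in\xi+(2\pi/\eta)\mathbb Z}e^{-i\xi'x-\sigma_n^2\xi'^2/2}=e^{-i\xi x-\sigma_n^2\xi^2/2}+O(n^{-4}).$$
Consequently $\eta\sum_\theta h(\theta)\phi_{\sigma_n}(x-\theta)=g(x)+O(n^{-4})$ and $\eta\sum_\theta\phi_{\sigma_n}(x-\theta)\le2$.

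By (6.2), replacing $h$ with $h^+1_{[-a,a]}$ changes it uniformly by $O(n^{-3})$. So the positive measure $H_0=\eta\sum_{|\theta|\le a}h^+(\theta)\delta_\theta$ satisfies $\|H_0*\phi_{\sigma_n}-f_0\|_\infty\lesssim n^{-3}$. Both functions have mass $O(n^{-3})$ outside $[-2a,2a]$, so their $L^1$-distance is $O(an^{-3})$. Normalizing $H_0$ at most doubles this distance. ∎

*Proof of Theorem 4.2.* Lemma 6.1 gives $\|f_{H,\sigma_n}^{\otimes n}-f_0^{\otimes n}\|_1\to0$. Hence the event
$$X\in[-a,a]^n,\qquad f_{H,\sigma_n}^{\otimes n}(X)\ge\tfrac12f_0^{\otimes n}(X)\tag{6.3}$$
is typical. The measure $H$ has $O(a/\eta)$ atoms, each with $\ell+|\theta|^\delta\lesssim a^2$. By Lemma 5.1, $Ca^3/\eta$ is admissible. Since
$$a^3/\eta\asymp\ell^{3/w+1/r+3/2}\le\ell^{3\kappa+1/2},$$
so is $\Lambda=C\ell^{3\kappa+1/2}$.

By $(\mathrm A_0)$, $G((0,u))\le e^{-1/(Cu)}$ for small $u$. Thus (3.1) gives $\Pi(\sigma<s_n\mid X)\to0$ for some $s_n\asymp1/\Lambda$. Proposition 3.1 applies with $B\asymp\ell^{3\kappa+1}$. Using $1/w\le\kappa-1/2$, we get the rates
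$$n^{-1/2}\ell^{2\kappa+1/2}\ \text{ in }L^1,\qquad n^{-1/2}\ell^{3\kappa/2+3/4}\ \text{ in }L^2,\qquad n^{-1/2}\ell^{3\kappa+5/4}\ \text{ in }L^\infty.\tag{6.4}$$

As $\psi\ge\kappa+1/2$, the first two are at most $\varepsilon_{n,1}$ and $\varepsilon_{n,2}$. If $d>0$, then $2\psi\ge4\kappa+1$ and the third is at most $\varepsilon_{n,\infty}$. If $d=0$, Subsection 7.2 lowers the third exponent to $2\kappa+1\le2\psi$.

The remaining norms follow from $\|u\|_p\le\|u\|_1\vee\|u\|_2$ for $1<p<2$, and from $\|u\|_p\le\|u\|_2^{2/p}\|u\|_\infty^{1-2/p}$ for $p>2$. ∎

*Proof of Theorem 4.1.* The Pitman–Yor case is contained in Theorem 4.2. The following argument covers both priors.

By Tonelli's theorem, the series in $(a^+)$, without the expectations, converges at some point $x$. Since $C_{0j}^{r_0/j}$ is bounded, $|f_0^{(j)}(x)|^{1/j}\to0$. The Taylor series at $x$ therefore extends $f_0$ to an entire function that is $O(e^{\tau|z|})$ for every $\tau>0$.

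Bernstein's inequality [2, Chapter 11] states that an entire function of exponential type at most $\tau$, bounded on $\mathbb R$, satisfies $\|u'\|_\infty\le\tau\|u\|_\infty$. Letting $\tau\to0$ shows that $f_0$ is constant, which is impossible for a density. So no $f_0$ satisfies the hypotheses. ∎

## 7 Appendix

### 7.1 Proof of Proposition 3.1

Let $K$ be the orthogonal projection of $L^2$ onto the functions with Fourier support in $[-B,B]$. It is convolution with $K_B(x)=\sin(Bx)/(\pi x)$, and $\|Ku\|_\infty\le\sqrt B\|Ku\|_2$. If $\sigma\ge s_n$, then $|\hat f(\xi)|\le e^{-s_n^2\xi^2/2}$. This and $(a)$ show that $f-Kf$ and $f_0-Kf_0$ are $O(1/n)$ in both $L^2$ and $L^\infty$.

The estimator $f_n=n^{-1}\sum_iK_B(\cdot-X_i)$ satisfies $\mathrm E_0\|f_n-Kf_0\|_2^2\le B/n=o(\varepsilon^2)$. So $A=\{\|f_n-Kf_0\|_2\le\varepsilon\}$ is typical.

Fix $f$ with $\sigma\ge s_n$ and $\Delta=\|K(f-f_0)\|_2\ge M\varepsilon$, where $M\ge2$. Put $u=K(f-f_0)/\Delta$. On $A$,
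$$\frac1n\sum_iu(X_i)=\int uf_n\le\int uf_0+\varepsilon\le\int uf-\frac\Delta2.$$
Moreover, $|u|\le\sqrt B$ and $\int u^2f\le\|f\|_\infty\le C+\sqrt B\Delta$. Bernstein's inequality for bounded i.i.d. variables yields
$$\int_Af^{\otimes n}\le\exp\Big\{-\frac{n\Delta^2}{C(1+\sqrt B\Delta)}\Big\}\le e^{-2\Lambda}$$
for a large constant $M$, because the fraction increases with $\Delta$ and $\sqrt B\varepsilon\to0$.

By (3.1), the posterior concentrates on $\{\sigma\ge s_n,\ \Delta<M\varepsilon\}$. There $\|f-f_0\|_2\lesssim\varepsilon$ and $\|f-f_0\|_\infty\lesssim\sqrt B\varepsilon$. Finally, with $a$ as in Section 6,
$$\|f-f_0\|_1=2\int(f_0-f)^+\le2\sqrt{2a}\,\|f-f_0\|_2+2n^{-3}.\qquad∎$$

### 7.2 The sup-norm exponent for the Dirichlet process

Assume the hypotheses of Theorem 4.2 with $d=0$, and keep the notation of Section 6. We prove the sup-norm rate $a^2/(\eta\sqrt n)$, which suffices because $a^2/\eta\lesssim\ell^{2\kappa+1}$. Only a better lower bound on $\sigma$ is needed. The first lemma uses the fact that a small scale pins down many Fourier coefficients of $F$.

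**Lemma 7.1.** *If $\Lambda\ge\ell^3$ is admissible and polylogarithmic, the posterior has rate $\Lambda/\sqrt{n\ell}$ in $L^\infty$.*

*Proof.* Let $s_n=\ell^{3/2}/(C_1\Lambda)$, with $C_1$ a large constant. By (6.4), the posterior concentrates on $E=\{\|f-f_0\|_1\le n^{-1/3}\}$. By (3.1) and Proposition 3.1, it suffices to show that $\Pi(E\mid\sigma)\le e^{-2\Lambda}$ for each $\sigma<s_n$.

By $(c)$, $\hat f_0$ is Lipschitz. Hence $|\hat f_0(\xi)|^3\lesssim\int_\xi^\infty|\hat f_0|^2\lesssim e^{-\xi/C}$ for $\xi>0$. For a constant $\omega$, put $k=\lfloor\sqrt\ell/(4\omega s_n)\rfloor$. On $E$,
$$|\hat F(\xi)-e^{\sigma^2\xi^2/2}\hat f_0(\xi)|\le n^{1/8-1/3}\le n^{-1/5}\qquad(0\le\xi\le2k\omega).\tag{7.1}$$
In this range $\sigma^2\xi\to0$ uniformly. So we can fix $\omega$, independently of $C_1$, such that $\sum_{j=1}^{2k}|\hat F(j\omega)|\le1/8$ on $E$.

The Gram matrix $\Sigma=\big(\int\cos(i\omega\theta)\cos(j\omega\theta)\,dF\big)_{0\le i,j<k}$ then differs from $\operatorname{diag}(1,\frac12,\dots,\frac12)$ by a matrix with absolute row sums below $1/4$. Thus $\det\Sigma\ge4^{-k}$ on $E$.

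Draw $\theta_1,\dots,\theta_k$ independently from $F$, and let $\Phi=(\cos(i\omega\theta_j))_{0\le i<k,\,1\le j\le k}$. Expanding the determinants gives Andréief's identity $\mathrm E[(\det\Phi)^2\mid F]=k!\det\Sigma$.

By conjugacy [4], given the draws, $F$ has the law of $\sum_jp_j\delta_{\theta_j}+(1-\sum_jp_j)F'$. Here $F'$ is a Dirichlet process independent of $p$, and $p$ has density $\frac{\Gamma(c+k)}{\Gamma(c)}(1-\sum_jp_j)^{c-1}$ on the simplex.

If $\det\Phi\ne0$, change variables to $y=\Phi p$, so that $y_0=\sum_jp_j$. Given $y_0$ and $F'$, (7.1) confines each other $y_i$ to an interval of length $2n^{-1/5}$. Integrating over $y_0\in(0,1)$ gives
$$|\det\Phi|\;\Pi(E\mid\sigma,\theta_1,\dots,\theta_k)\le\{2(c+k)n^{-1/5}\}^{k-1}.$$
Multiply by $|\det\Phi|/k!\le1$ and take expectations. We obtain
$$\Pi(E\mid\sigma)\le4^k\{2(c+k)n^{-1/5}\}^{k-1}\le n^{-k/6}\le e^{-2\Lambda},$$
provided $C_1$ is large. ∎

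Put $\Lambda_0=a^2\sqrt\ell/\eta$. Lemma 7.1 gives the required rate whenever $C\Lambda_0$ is admissible. This is so if $w=2$, since then $a^3/\eta\asymp\Lambda_0$. If $w<2$, distant atoms may have much smaller prior probability, and we account for them separately.

**Lemma 7.2.** *If $w<2$, the posterior has rate $a^2/(\eta\sqrt n)$ in $L^\infty$.*

*Proof.* Let $J=\log\ell$. For $\lambda>0$ and each of the $O(J)$ powers of two $R\in[1,a]$, put
$$M_R=nH(R\le|\theta|<2R),\qquad D_R=R^{1+\delta}/\lambda.$$
Let $\lambda$ be the first term of the sequence $2^i\Lambda_0/J$, $i\ge0$, for which
$$M_RD_R^2\le\sigma_n^2\lambda\quad\text{whenever }D_R>\eta.\tag{7.2}$$
The condition is void when $\lambda\ge a^3/\eta$, so $\lambda\le2a^3/\eta$.

• *$CJ\lambda$ is admissible.* In each shell $R\le|\theta|<2R$ with $D_R>\eta$, round the atoms of $H$ towards zero to multiples of $D_R$. Call the resulting probability $H'$. Each shell yields $O(1+R/D_R)$ atoms, so
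$$\sum_{\theta\in\operatorname{supp}H'}(\ell+|\theta|^\delta)\lesssim a\ell/\eta+J\lambda\lesssim J\lambda.$$

Generate $X_i=\theta_i+\sigma_n\zeta_i$ with $\theta_i$ i.i.d. from $H$, and write the rounded value of $\theta_i$ as $\theta_i-\sigma_n\Delta_i$. Then $n\mathrm E\Delta_1^2\lesssim J\lambda$ by (7.2), and $\Delta_i^2\le a^6/(\lambda\sigma_n)^2\le\lambda$. The variable $Y=\sum_i(\zeta_i\Delta_i+\Delta_i^2/2)$ has mean $O(J\lambda)$ and variance $O(J\lambda^2)$, and
$$\mathrm E[e^{-Y}\mid X]=(f_{H',\sigma_n}/f_{H,\sigma_n})^{\otimes n}(X).$$

With probability tending to one, this ratio is at least $e^{-Y-\lambda}$, by the conditional Markov inequality, and $Y\le CJ\lambda$, by Chebyshev's inequality. By Lemma 6.1, the bound $e^{-CJ\lambda}$ on the ratio is also typical under $P_0^n$. Now apply (6.3) and Lemma 5.1 for $H'$.

If $\lambda=\Lambda_0/J$, Lemma 7.1 finishes the proof. Arguing along subsequences, we may therefore assume that (7.2) fails at $\lambda/2$.

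• *A well-populated distant interval.* For some $R$, the numbers $D=D_R$ and $M=M_R$ satisfy $D>\eta/2$ and $MD^2>\sigma_n^2\lambda/8$. From $\lambda\ge\Lambda_0/J$ and $w<2$ we get
$$R^\delta=\frac{\lambda D}R\ge\frac{a\sqrt\ell}{2J}\gg\ell,\qquad\frac RD\ge\frac\lambda{a^2}\gg\ell,\qquad\frac{MD}R\gtrsim\frac{\sigma_n^2\lambda^2}{a^4}\ge\frac{\ell^2}{J^2}.\tag{7.3}$$
Lemma 6.1 gives $nP_0(R\le|X_1|\le3R)\ge M/3-o(1)$. By $(b)$, $nf_0\gtrsim M/R$ on an interval $I$ equal to $[R/2,R]$ or to its reflection.

Cut $I$ into $k=\lceil J^2R/D\rceil$ equal cells. Call a cell *regular* if $f_0$ varies on it by a factor of at most $2$. Since $f_0$ is monotone on $I$ with values in $[n^{-2},C]$, all but $O(\ell)=o(k)$ cells are regular.

The middle third of a regular cell carries at least a fifth of its $P_0$-mass, and $M/k\gtrsim\ell^2/J^4$. By Chernoff's bound, the following event $A$ is typical: every regular cell holds at least $M/(Ck)$ observations, at least a sixth of them in its middle third.

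• *Small scales make $A$ unlikely.* Fix $\sigma<s_n=\eta/J^3$. The distinct values among the $\vartheta_i$ are at most $n$ independent draws from $\bar\alpha$. By (7.3), the probability that they occupy $k/3$ cells or more is at most
$$(n\bar\alpha(I))^{k/3}\le e^{-kR^\delta/C}\le e^{-J^2\lambda/C}.$$

Otherwise, at least $k/2$ regular cells contain no $\vartheta_i$. If $\theta$ lies outside a cell, the law $N(\theta,\sigma^2)$ conditioned on that cell gives its middle third probability at most $e^{-u}$, where
$$u=\frac{(R/2k)^2}{18s_n^2}\asymp\frac{J^2D^2}{\eta^2}\to\infty.$$
To see this, compare the middle third with the third nearest to $\theta$.

Condition on the $\vartheta_i$ and on which cell, if any, contains each observation. For $A$ to occur, the unoccupied regular cells must hold $n'\gtrsim M$ observations, at least $n'/6$ of them in middle thirds. This has probability at most $2^{n'}e^{-un'/6}\le e^{-J^2\lambda/C}$.

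Thus (3.1), with $\Lambda=CJ\lambda$, gives $\Pi(\sigma<s_n\mid X)\to0$. In Proposition 3.1 we now have $nB\varepsilon^2\lesssim J^4\sqrt\ell\,a^3/\eta^2\le a^4/\eta^2$, because $w<2$. ∎

This completes the proof of Theorem 4.2.

### 7.3 Proof of Theorem 4.3

The N-IG process is $F=\mu/\mu(\mathbb R)$, where $\mu$ has independent increments and Lévy intensity $(2\pi)^{-1/2}y^{-3/2}e^{-y/2}dy\,\alpha(d\theta)$; see [11]. The variable $\mu(U)$ has density
$$\frac{\alpha(U)}{\sqrt{2\pi}}\,y^{-3/2}\exp\Big\{\alpha(U)-\frac y2-\frac{\alpha(U)^2}{2y}\Big\},\tag{7.4}$$
and $\mathrm Ee^{-\int v\,d\mu}=\exp\int(1-\sqrt{1+2v})\,d\alpha$ for bounded $v\ge-1/2$. Here $\alpha(\mathbb R)=1$. For bounded $v\ge0$ and $x>0$, it follows that
$$\Pi\Big(\int v\,dF\le x\Big)\le\mathrm Ee^{-\frac12\int(v/x-1)d\mu}=\exp\Big\{1-x^{-1/2}\int\sqrt v\,d\alpha\Big\}.\tag{7.5}$$
For an indicator $v$, this already contradicts the small-ball estimate of [13, Lemma 5.3]. We show that it forces the posterior scale to be polynomially small, which makes $f$ fluctuate too much.

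For $\nu>0$, define $\beta>0$ and $q=f_0+\beta$ by $\beta q=(\nu\alpha')^2$, and put $z=\int\beta$. Then $\beta\le\nu\alpha'\le q$, and $\beta\ge\nu\alpha'/2$ wherever $f_0\le\nu\alpha'$. So $z=\nu^{1+o(1)}$ as $\nu\to0$. Choose $\nu$ with $2n\nu\sqrt z=1$ and set $S=2nz$. Then
$$\nu=n^{-2/3+o(1)},\qquad S=n^{1/3+o(1)},\qquad\int\frac{\alpha'^2}q=S^2,\qquad\int\sqrt{\beta/q}\,d\alpha=S\sqrt z=n^{o(1)}.$$
Differentiating the definition gives $|q'/q|\le1+|x|$ and $|\beta'|\lesssim\nu$ for $x\ne0$.

• *Lower bound on the marginal density.* We show that, with $P_0^n$-probability tending to one,
$$m(X)\ge q^{\otimes n}(X)\exp\{-\tfrac32S-n^{1/4+o(1)}\}.\tag{7.6}$$
Put $\sigma_*=n^{-1/12}$, $\eta_*=n^{-1/4}$ and $\tau=n^{-7/12}$. For $\theta_j=j\eta_*\in[-\ell,\ell]$, let $Q_j=\phi_{\sqrt{1-\sigma_*^2}}(\theta_j)+\beta(\theta_j)$. On the cell of length $\eta_*$ centred at $\theta_j$, we have $Q_j\ge(1-n^{-1/6+o(1)})q$.

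Partition $\mathbb R$ into $n^{1/4+o(1)}$ sets $U$, with target masses $p_U$, as follows.

1. The core $|\theta-\theta_j|\le n^{-2}$ of cell $j$ receives $\eta_*(Q_j-\tau)^++n^{-2}$.
2. The rest of cell $j$ receives $\eta_*(Q_j\wedge\tau)$.
3. The complement of all the cells receives $1/n$.

Poisson summation, the bound on $\beta'$ and the Cauchy–Schwarz inequality give
$$\sum_Up_U\le1+z+O(n^{-3/4}),\qquad\sum_U\frac{\alpha(U)^2}{p_U}\le(1+n^{-1/6+o(1)})S^2+\frac C\tau.$$
Also $\alpha(U)\ge n^{-4}$ for every $U$. By (7.4) and $(\mathrm A_0)$, the event
$$1\le\frac{\mu(U)}{Sp_U}\le1+\frac1n\ \text{ for all }U,\qquad0\le\sigma-\sigma_*\le n^{-2}$$
has probability at least $\exp\{-S-n^{1/4+o(1)}\}$.

On this event, $F(U)\ge e^{-z-O(n^{-3/4})}p_U$. In the mixture with masses $p_U$, moving mass to the cell centres and replacing $\sigma$ by $\sigma_*$ causes an error $O(\eta_*\tau/\sigma_*+n^{-2}/\sigma_*^2)=O(n^{-3/4})$. For $|x|\le2\sqrt\ell$, Poisson summation and $|\beta'|\lesssim\nu$ give
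$$\eta_*\sum_jQ_j\phi_{\sigma_*}(x-\theta_j)=q(x)+O(\nu\sigma_*+1/n).$$
In the same range $q\ge\nu\alpha'\ge n^{-2/3+o(1)}$. Hence $\log(f/q)\ge-z-n^{-3/4+o(1)}/q$ there.

With probability tending to one, all $|X_i|\le2\sqrt\ell$ and $\sum_i1/q(X_i)\le n\ell$, the latter because $\int_{|x|\le2\sqrt\ell}f_0/q\le4\sqrt\ell$. Since $nz=S/2$, (7.6) follows.

• *Scales $\sigma\ge n^{-1/25}$.* If $\sigma>2$, then $f\le\phi(0)/2$, so $\int_{-5}^5|f-f_0|\gtrsim1$. Let $n^{-1/25}\le\sigma\le2$. For $|x|\ge6$ and standard normal $\zeta$,
$$\frac{\alpha'*\phi_\sigma(x)}{\alpha'(x)}\ge\mathrm E\big[\cosh(\sigma\zeta)1_{\{|\sigma\zeta|\le6\}}\big]\ge\mathrm E\Big[\Big(1+\frac{\sigma^2\zeta^2}2\Big)\Big(1-\frac{\sigma^2\zeta^2}{36}\Big)\Big]\ge1+\frac{\sigma^2}4.$$
On $[-6,6]$ we have $\sqrt{\beta/q}\lesssim\nu$. So Jensen's inequality, applied to $v=(\beta/q)*\phi_\sigma$, gives
$$\int\sqrt v\,d\alpha\ge\int\sqrt{\beta/q}\,(\alpha'*\phi_\sigma)\ge\rho S\sqrt z,\qquad\rho=1+n^{-2/25}/5.$$

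Now $\mathrm E_0(f/q)^{\otimes n}(X)=(1-\int v\,dF)^n\le e^{-n\int v\,dF}$. By (7.5), the expectation of this bound over $F$ is at most
$$e^{-n}+n\int_0^1\exp\{1-nx-\rho S\sqrt{z/x}\}\,dx\lesssim n\exp\{-\tfrac32S\rho^{2/3}\}.$$
Since $1/3-2/25>1/4$, integration over $\sigma$, Markov's inequality and (7.6) give $\Pi(n^{-1/25}\le\sigma\le2\mid X)\to0$.

• *Scales $\sigma<n^{-1/25}$.* By (7.6) and $q\ge f_0$, the sequence $n^{2/5}$ is admissible. Adjoin to the model an independent $\Gamma_n\sim\mathrm{Gamma}(n,1)$, and put
$$\tilde\mu=\Big(\frac{\Gamma_n}{\mu(\mathbb R)}+\frac12\Big)\mu,\qquad N(x)=\#\{i:|\vartheta_i-x|\le\sigma\}.$$
By (3.1), we may assume that $\sigma\ge n^{-1/2}$, $\tilde\mu(\mathbb R)\le3n$ and $\sum_i\zeta_i^2\le2n$. Each of these fails with $\Pi$-probability $O(e^{-\sqrt n/C})$.

Typical data have $\sum_iX_i^2\le2n$, and at most $3ny$ observations in any subinterval of $[-7,7]$ of length $y\ge n^{-1/2}$. Given $(\vartheta,\sigma)$, suppose that $N(x)>24n\sigma$ at some $x\in[-5,5]$. More than half of the indices counted by $N(x)$ have $|\zeta_i|\le1$, except with probability $e^{-\sqrt n/C}$, and then the data are not typical. By (3.1), we may assume $N\le24n\sigma$ on $[-5,5]$.

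Since $\sum_i\vartheta_i^2\le8n$, at least half of the $\vartheta_i$ lie in $[-4,4]$, so $\int_{-5}^5N\ge n\sigma$. Therefore the set
$$\Omega=\{x\in[-5,5]:N(x)\ge n\sigma/20\}$$
has measure at least $1/48$.

We use the posterior representation of James et al. [8, Theorem 1]. Given the $\vartheta_i$ and $\Gamma_n/\mu(\mathbb R)$, the masses of $\tilde\mu$ at the distinct $\vartheta_i$ are independent $\mathrm{Gamma}(n_j-\frac12,1)$ variables, where the $n_j$ are the multiplicities. They are independent of the rest of $\tilde\mu$. Conditioning further on $\sigma$ and $X$ changes nothing.

For $x\in\Omega$, consider
$$\tilde\mu(\mathbb R)\,(f-f_0)(x)=\int\{\phi_\sigma(x-\theta)-f_0(x)\}\,d\tilde\mu(\theta).$$
The integrand is at least $1/(5\sigma)$ when $|\theta-x|\le\sigma$. The conditional characteristic function of this variable thus has modulus at most $(1+\xi^2/(25\sigma^2))^{-N(x)/4}$. By Fourier inversion, its conditional density is $O(\sqrt{\sigma/n})$.

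So the event $\{\tilde\mu(\mathbb R)\le3n,\ |f-f_0|(x)\le96n^{-0.49}\}$ has conditional probability $O(n^{0.01}\sqrt\sigma)=O(n^{-0.01})$, uniformly in $x\in\Omega$. If $\int_{-5}^5|f-f_0|\le n^{-0.49}$ and $\tilde\mu(\mathbb R)\le3n$, this event occurs on at least half of $\Omega$. By Fubini's theorem, that also has conditional probability $O(n^{-0.01})$. ∎

## References

1. Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.
2. Boas, R. P. (1954). *Entire Functions*. Academic Press.
3. Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2014). Posterior concentration rates for empirical Bayes procedures, with applications to Dirichlet process mixtures. arXiv:1406.4406.
4. Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.
5. Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.
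6. Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.
7. Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* 39, 2883–2911.
8. James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36, 76–97.
9. Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* 49, 182–202.
10. Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4, 1225–1257.
11. Lijoi, A., Mena, R. H. and Prünster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. *J. Amer. Statist. Assoc.* 100, 1278–1291.
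12. Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.
13. Scricciolo, C. (2012). Adaptive Bayesian density estimation using Pitman-Yor or normalized inverse-Gaussian process kernel mixtures. arXiv:1210.8094.
14. Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman-Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.* 9, 475–520.
15. Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100, 623–640.
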